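# Minimax Regression of Conditional Bayes Risks with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many regression targets are conditional optimal values rather than conditional means. Examples are expected shortfall, worst-case expectations and sharp causal bounds. Each comes with a nuisance function, the conditional minimizer. Existing fast rates first estimate this minimizer, and they rely on curvature or density conditions. It has not been known which of these conditions are needed, or what the minimax rate is for general function classes.

We give an estimator that refits the minimizer under a family of nonnegative weights and uses only the resulting optimal values. For every bounded loss, its squared error is the ordinary regression rate of the target class plus the *square* of the Rademacher complexity of the nuisance class. No curvature, density, margin or uniqueness condition is used. For expected shortfall, we determine the minimax rate up to logarithms for every pair of convex classes and every order $\kappa\in[0,1]$ of anti-concentration at the quantile. If the target and nuisance classes have complexity exponents $p_F$ and $p_G$, the oracle rate is attainable exactly when $p_G\le 2+(1+\kappa)p_F$.

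## 1 Introduction

Regression theory is built around the conditional mean, which minimizes a strongly convex loss. In risk management, robust learning and causal inference, the quantity of interest is often the minimum *value* of a conditional loss, called a conditional Bayes risk. The standard example is expected shortfall (ES), also known as conditional value-at-risk. It is the minimum of a loss whose minimizer is a quantile [22].

ES is not itself the minimizer of any expected loss [14], so it is learned together with the quantile. The usual method has two steps: fit the minimizer, then regress the fitted losses on the covariates. If the conditional risk is smooth and strongly convex, the first step has only a second-order effect [3, 11, 16].

These conditions exclude common situations. Discrete outcomes, atoms at zero and tied decisions destroy smoothness or strong convexity. The minimizer may then be impossible to identify, and two-step estimators can have squared error $n^{-1/2}$ even when each class has two elements. When the conditions do hold, it has remained unclear whether a higher-order method could do better.

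This leads to the following question:

> *At what rate can a conditional Bayes risk be learned with general function classes, and which regularity conditions affect that rate?*

Our starting point is the dual-driven fitting of Ghosh, Atia and Wang [13] in robust reinforcement learning. They replace pointwise dual problems by one optimization over a function class, and they use the result to build a global confidence set. We carry this idea to regression and obtain the following results.

**Fast rates without regularity.** For any bounded loss, the nuisance class contributes its squared Rademacher complexity to the squared error (Theorem 1 and Corollary 1). Plug-in fitting pays the first power, and this loss is real (Proposition 2).

**A minimax characterization.** For ES and arbitrary convex classes, two expressions in the fat-shattering dimensions determine the minimax risk up to logarithms (Theorem 2). One estimator attains it without knowing the anti-concentration order.

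**The exact oracle threshold.** We identify when the nuisance can be ignored (Corollary 2). For polynomial classes, an upper bound on the outcome density changes the minimax exponent, while an additional lower bound does not.

## 2 Related Work

**Expected shortfall regression.** ES is jointly elicitable with the quantile [10], and Bayes risks in general are jointly elicitable with their minimizers [12]. Joint estimation is studied in [7], and two-step estimation in [3, 16, 20]. The fast rates in these works assume regularity of the outcome density. Bartl and Eckstein [4] give optimal estimators without covariates. Farsang, Mineiro and Zhang [9] point to the absence of a strongly convex loss as the obstacle to using ES in regression-based learning.

**Orthogonal learning and partial identification.** Foster and Syrgkanis [11] develop oracle rates under orthogonality and smoothness; see also [25]. Conditional risk contrasts and sensitivity bounds are treated in this way in [18, 21]. Dual bounds remain valid on one side when the dual function is wrong [8, 17], a fact that we also use. For variance estimation under random design, pairing nearby observations can improve on the two-step rate [23]. We show that bounded densities permit no polynomial improvement of this kind for ES.

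**Functional duals in robust reinforcement learning.** Panaganti, Xu, Kalathil and Ghavamzadeh [26] introduced functional dual fitting for offline robust RL, and [13] combines it with confidence sets and optimism. The plug-in error has one sign, so the excess dual loss equals its $L_1$ norm. This controls the squared $L_2$ error only at the slow rate.

**Connections and Distinctions.** We take the functional dual, its one-signed error and the confidence-set viewpoint from [13], but use none of its theorems. Our addition is to solve the dual problem separately for each test weight. Requiring good performance under many weights also appears in multi-group learning [24]. Our selection rule draws on minimum-distance estimation [6] and the Goldenshluger–Lepski method [15]. Our lower bound uses moment matching [5, 19], with a new construction that keeps the target constant under each prior.

## 3 Preliminaries and Problem Formulation

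### 3.1 Conditional Bayes Risk

We observe $n\ge4$ independent copies $(X_i,Y_i)$ of $(X,Y)\sim P$. A known loss $\ell(x,b,y)$, with decisions $b\in\mathcal B$, takes values in an interval $I$ of length $B$. Define
$$R(x,b)=\mathbb E[\ell(x,b,Y)\mid X=x],\qquad f^\star(x)=\inf_{b\in\mathcal B}R(x,b).$$
For $g:\mathcal X\to\mathcal B$, write $\ell_g(x,y)=\ell(x,g(x),y)$ and $R_g(x)=R(x,g(x))$.

The zero-one loss gives the conditional Bayes error. The dual integrand of a $\phi$-divergence ball, with dual variables restricted so that it is bounded, gives a worst-case conditional expectation. Inverse-propensity-weighted losses give the best conditional outcome in a randomized trial.

### 3.2 Expected Shortfall

Fix a tail probability $\alpha\in(0,1)$. The conditional ES is the Bayes risk of
$$\ell(b,y)=b+\alpha^{-1}(y-b)_+ . \tag{1}$$
Its minimizers are the conditional $(1-\alpha)$-quantiles [22]. We normalize $Y$ and $b$ to lie in $[-1,4]$, so we may take $B=5/\alpha$.

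### 3.3 Learning Objective

The error of an estimator is $\mathbb E\|\hat f-f^\star\|_P^2$, where $\|\cdot\|_P$ is the $L_2$ norm under the law of $X$. That law is arbitrary and unknown.

We identify functions with their values on the sample. We write $\langle u,v\rangle_n=n^{-1}\sum_i u_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$. The usual measurability conventions apply. The constants $c,C$ are universal unless stated otherwise.

## 4 Conditional Bayes Risk with Function Approximation

**Function approximation.** The learner has a target class $\mathcal F$ of $I$-valued functions and a dual class $\mathcal G$ of $\mathcal B$-valued functions.

**Assumption 1 (Realizability).** Almost surely, $f^\star$ agrees with a member of $\mathcal F$, and $R_{g^\star}=f^\star$ for some $g^\star\in\mathcal G$.

**Assumption 2 (Smoothness of order $\kappa\in[0,1]$).** Members of $\mathcal G$ take values in $[0,1]\subseteq\mathcal B$, and $\ell$ is $L$-Lipschitz in $b\in[0,1]$. For almost every $x$,
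$$R(x,b)-f^\star(x)\le L|b-g^\star(x)|^{1+\kappa}\qquad\text{for all } b\in[0,1].$$

**Remark 1.** For $\kappa=0$, the display follows from the Lipschitz property and places no restriction on $P$. For ES, it holds with a suitable $L$ if the conditional distribution function is $\kappa$-Hölder at the quantile. A bounded density gives $\kappa=1$. We never assume a lower bound on the excess risk.

**Complexity measures.** Let $N_{\mathcal F}(\epsilon)$ be the least number such that, on any sequence of at most $2n$ covariates, $\mathcal F$ contains an $\epsilon$-cover of that size in the empirical $L_2$ norm. The usual entropy bound for ordinary regression is
$$r_n(\mathcal F)=\inf_{\epsilon>0}\Big\{\epsilon^2+B^2\,\frac{1+\log N_{\mathcal F}(\epsilon)}{n}\Big\}.$$
With independent signs $\sigma_i$, the worst-case Rademacher complexity of a class $\mathcal H$ is
$$\mathfrak R_n(\mathcal H)=\sup_{z_1,\dots,z_n}\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_i\sigma_ih(z_i).$$
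We write $\ell\circ\mathcal G=\{\ell_g:g\in\mathcal G\}$.

**Definition 1.** A real-valued class $\mathcal H$ *$\gamma$-shatters* a finite set if there are levels $s_x$ such that, for every sign pattern $(\sigma_x)$, some $h\in\mathcal H$ satisfies $\sigma_x(h(x)-s_x)\ge\gamma$ on the set. Let $\mathrm{fat}_\gamma(\mathcal H)$ be the supremum of the sizes of such sets. Define
$$\Psi_n(\mathcal F)=\sup_{\gamma>0}\min\Big\{\gamma^2,\frac{\mathrm{fat}_\gamma(\mathcal F)}n\Big\},\qquad
\Phi_{n,\kappa}(\mathcal G)=\sup_{\gamma>0}\min\Big\{\gamma^{1+\kappa},\ \gamma\sqrt{\frac{\mathrm{fat}_\gamma(\mathcal G)}n}\Big\}.$$

**Weighted functional optimization.** A pointwise minimizer stays optimal under every nonnegative reweighting.

**Lemma 1 (Weighted dual identity).** For every $w\in\mathbb R_+^n$ and every $g$,
$$0\le\langle w,R_g-f^\star\rangle_n\le\|w\|_n\|R_g-f^\star\|_n .$$
Under Assumption 1, it follows that $\min_{g\in\mathcal G}\langle w,R_g\rangle_n=\langle w,f^\star\rangle_n$.

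This is immediate from $R_g\ge f^\star$ and Cauchy–Schwarz. Each weighted dual fit therefore estimates a *linear* functional of $f^\star$. The next lemma shows that the uniform deviation of the fit is proportional to $\|w\|_n$.

**Definition 2.** Let a class $\mathcal G'$ and a number $\rho\ge0$ be chosen from $X_{1:n}$. We call $\rho$ a *penalty* for $\mathcal G'$ if
$$\mathbb E\Big[\sup_{g\in\mathcal G'}\langle w,R_g-\ell_g\rangle_n\ \Big|\ X_{1:n}\Big]\le\rho\|w\|_n\qquad\text{for all }w\in\mathbb R^n_+ .$$

**Lemma 2 (Uniform approximation under weights).**

(a) The number $7\,\mathfrak R_n(\ell\circ\mathcal G)$ is a penalty for $\mathcal G$.

(b) Suppose that $\mathcal G$ is $[0,1]$-valued and $\ell$ is $L$-Lipschitz in $b\in[0,1]$. Let $\mathcal G_j\subseteq\mathcal G$ be a smallest $2^{-j}$-cover in the maximum norm on $X_{1:n}$. Then a penalty for $\mathcal G_j$ is
$$\rho_j=3L\sum_{k=1}^j2^{-k}\sqrt{\log|\mathcal G_k|/n}.$$

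## 5 Weighted Dual Fitting Algorithm (WDF)

**Algorithm 1 (WDF).**

*Input:* the class $\mathcal F$, a scale $\epsilon$, and dual classes $\mathcal G_j$ with penalties $\rho_j$, indexed by a fixed finite set $\mathcal J$.

1. Let $\mathcal F_0\subseteq\mathcal F$ be a smallest $\epsilon$-cover in $\|\cdot\|_n$.
2. For $f\in\mathcal F_0$, let $S(f)$ be the least $\beta\ge0$ such that
$$\langle w,f\rangle_n\le\inf_{g\in\mathcal G_j}\langle w,\ell_g\rangle_n+(\rho_j+\beta)\|w\|_n$$
for all $j\in\mathcal J$ and all weights $w=(f-f')_+$ with $f'\in\mathcal F_0$.
3. Output a minimizer $\hat f\in\mathcal F_0$ of
$$V(f)=S(f)+\max_{f'\in\mathcal F_0}\big\{\|(f'-f)_+\|_n-S(f')\big\}.$$

The sets $\{f:S(f)\le\beta\}$ are nested global confidence sets. They exclude functions that *overestimate* the target, because any dual function certifies an upper bound on $f^\star$. Underestimation is handled by optimism: the third line favors a function that no other plausible function exceeds by much.

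**Algorithmic novelties.** WDF does not commit to one dual function. A single fit spends its accuracy on the whole population, and it can be wrong on the small region where two candidates differ. The weight $(f-f')_+$ directs each fit to that region. Comparing the candidates gives a signal $\|w\|_n^2$ against noise of order $\rho\|w\|_n$, which is why the penalty enters the final error squared. Since only one-sided certificates are used, the algorithm need not know the approximation error of either class.

## 6 Theoretical Guarantees

The first result requires neither assumption.

**Theorem 1 (Oracle inequality).** For every $P$, the output of WDF satisfies
$$
\begin{aligned}
\mathbb E\|\hat f-f^\star\|_P^2\le C\Big\{&\inf_{f\in\mathcal F}\|f-f^\star\|_P^2+\epsilon^2+B^2\,\frac{1+\log(N_{\mathcal F}(\epsilon)|\mathcal J|)}n\\
&+\mathbb E\min_{j\in\mathcal J}\Big(\rho_j^2+\inf_{g\in\mathcal G_j}\|R_g-f^\star\|_n^2\Big)\Big\}.
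\end{aligned}
$$

**Corollary 1.** Suppose Assumption 1 holds, and choose $\epsilon$ to attain $r_n(\mathcal F)$ within a factor of two.

(a) With the single dual class and penalty of Lemma 2(a),
$$\mathbb E\|\hat f-f^\star\|_P^2\le C\big\{r_n(\mathcal F)+\mathfrak R_n(\ell\circ\mathcal G)^2\big\}.$$

(b) Suppose Assumption 2 also holds. With the covers of Lemma 2(b) for $0\le j\le\lceil\log_2n\rceil$,
$$\mathbb E\|\hat f-f^\star\|_P^2\le C\Big\{r_n(\mathcal F)+\frac{B^2\log\log n}{n}+\frac{L^2}{n^2}+L^2\,\Phi_{n,\kappa}(\mathcal G)^2\log^4n\Big\}.$$
This estimator does not depend on $\kappa$.

We now give the matching lower bound. For the loss (1), let
$$\mathcal M_n=\inf_{\hat f}\sup_P\ \mathbb E\|\hat f-f^\star\|_P^2,$$
where the supremum is over laws with $Y\in[-1,4]$ that satisfy Assumptions 1 and 2.

**Theorem 2 (Minimax rate for expected shortfall).** Fix $\alpha\in(0,1)$, $\kappa\in[0,1]$ and $L\ge1/\alpha$. Let $\mathcal G$ be any nonempty convex class of $[0,1]$-valued functions. Let $\mathcal F$ be any convex class of $[2,3]$-valued functions that contains the constants in $[2,3]$. Then
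$$c\Big\{\Psi_n(\mathcal F)+\frac{\Phi_{n,\kappa}(\mathcal G)^2}{\log^4n}\Big\}\le\mathcal M_n\le C\Big\{\Psi_n(\mathcal F)\log^2n+\Phi_{n,\kappa}(\mathcal G)^2\log^4n\Big\},$$
where $c$ and $C$ depend only on $\alpha$ and $L$.

The two ranges are separated because ES is never below the quantile. Separation makes every pair $(f,g)$ compatible.

**Technical novelties and implications.** The lower bound holds for each pair of classes separately. Its nuisance term appears even when the ES is known to be one of two constants. For $\kappa=0$, that term equals $\mathfrak R_n(\mathcal G)^2$ up to logarithms (Remark 3), so the dependence in Corollary 1(a) is essentially exact.

The difficulty is to hide a difference in ES while keeping ES constant across covariates. We add a small oscillation to a quadratic risk. Its minimum then reveals the parity of a hidden index, while a few observations at one covariate reveal only low-order moments of that index.

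**Corollary 2 (Oracle threshold).** In Theorem 2, suppose that $\mathrm{fat}_\gamma(\mathcal F)\asymp\gamma^{-p_F}$ and $\mathrm{fat}_\gamma(\mathcal G)\asymp\gamma^{-p_G}$ as $\gamma\to0$, with $p_F,p_G>0$. Up to logarithmic factors,
$$\mathcal M_n\asymp n^{-\frac2{2+p_F}}+n^{-\frac{2(1+\kappa)}{2\kappa+p_G}} .$$
Hence the oracle exponent $2/(2+p_F)$ is attainable if and only if $p_G\le2+(1+\kappa)p_F$.

For $\kappa=1$, the same rate holds over laws whose conditional density is at most one and is bounded below on $[-1,2]$ by a sufficiently small positive constant.

**Remark 2 (Hölder classes).** On $[0,1]^d$, let the ES have smoothness $s_F$ and the quantile have smoothness $s_G$. Then $p_F=d/s_F$ and $p_G=d/s_G$. The oracle exponent is attainable exactly when
$$s_G\ge\frac{s_Fd}{2s_F+(1+\kappa)d}.$$

The method also covers saddle values. One example is the difference of the conditional ES between two treatment arms with known, nondegenerate propensities. Only this difference has to lie in $\mathcal F$.

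**Proposition 1 (Saddle values).** Let the loss $\ell(x,b,b',y)\in I$ have two decision arguments. Suppose that $f^\star\in\mathcal F$ and that some $(g^\star,h^\star)\in\mathcal G\times\mathcal H$ satisfies
$$R(x,g^\star(x),b')\le f^\star(x)\le R(x,b,h^\star(x))\qquad\text{for all }x,b,b'.$$
Then some estimator has squared error at most $C\{r_n(\mathcal F)+\mathfrak R_n(\ell\circ(\mathcal G\times\mathcal H))^2\}$.

### 6.1 Comparison

The table lists the nuisance contribution to the squared error for ES when $p_G>2$. Logarithmic factors are omitted.

| Method | Conditions on the outcome law | Nuisance term |
|---|---|---|
| One dual fit as in [13, 26], then regression | None | $n^{-1/p_G}$ |
| Orthogonal two-step learning [11, 21] | Density bounded above and below, with $L_4$ control of the first step | $n^{-4/(2+p_G)}$ |
| **WDF** | None | $n^{-2/p_G}$ |
| **WDF** | Density bounded above | $n^{-4/(2+p_G)}$ |
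| **Lower bound** | None | $n^{-2/p_G}$ |
| **Lower bound** | Density bounded above and below | $n^{-4/(2+p_G)}$ |

**Comparison with plug-in dual fitting.** The first row follows from the $L_1$ argument of those papers. An empirical minimizer $\hat g$ satisfies
$$\mathbb E\|R_{\hat g}-f^\star\|_P^2\le B\,\mathbb E[R_{\hat g}(X)-f^\star(X)]\le2B\,\mathfrak R_n(\ell\circ\mathcal G).$$
WDF doubles this exponent under the same assumptions.

**Comparison with orthogonal learning.** In well-specified square-loss problems, Foster and Syrgkanis [11] obtain the oracle rate for $p_G<2+2p_F$ under smoothness and moment-comparison conditions. For ES, we reach this threshold using only an upper density bound. We also show that no estimator can pass it. With no density condition, the threshold is $2+p_F$.

## 7 A Worked Example

The slow rate of the two-step method is not an artifact of its analysis.

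**Proposition 2.** There are classes with $|\mathcal F|=|\mathcal G|=2$ and, for each large $n$, an ES problem satisfying Assumption 1 with the following property. Empirical minimization over $\mathcal G$, followed by least squares over $\mathcal F$ with responses $\ell_{\hat g}(X_i,Y_i)$, has squared error at least $0.15/\sqrt n$. WDF has squared error $O(1/n)$.

*Proof.* Let $\alpha=1/2$ and $X\sim\mathrm{Bernoulli}(n^{-1/2})$. Let $Y\sim\mathrm{Bernoulli}(1/2)$ when $X=0$, and $Y=0$ when $X=1$. Take $\mathcal G=\{0,1\}$, the two constant functions, and $\mathcal F=\{1-x,\,1\}$. Then $f^\star(x)=1-x$ and $g^\star=0$.

On this support, $\ell(0,y)=2y$ and $\ell(1,y)=1$. The first step therefore selects $\hat g=1$ when $\sum_i(2Y_i-1)>0$. By the central limit theorem, the probability of this event tends to $\Pr(N(0,1)>1)>0.158$.

On this event all responses equal one. Least squares returns the constant function whenever some $X_i=1$, which has probability tending to one. Its squared error is then $n^{-1/2}$. The bound for WDF is Corollary 1(a). ∎

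## 8 Conclusion

A conditional Bayes risk can be learned at a fast rate even when its minimizer cannot be identified. Weighted dual fitting achieves this for every bounded loss. For ES it is minimax optimal, up to logarithms, for all convex classes in the setting of Theorem 2.

Several questions remain. WDF makes up to $|\mathcal J||\mathcal F_0|^2$ weighted minimization calls, so we do not claim a polynomial running time. We assume bounded losses and do not optimize the dependence on $\alpha$. The lower bound uses a discrete covariate law and an outcome density that oscillates rapidly. A regular design or a smoother density may permit faster rates.

## 9 Appendix

### 9.1 Proof of the main results

#### 9.1.1 Proof of Lemma 2

**Part (a).** By homogeneity, assume $\|w\|_n=1$. Symmetrization bounds the expectation in Definition 2 by
$$\frac2n\,\mathbb E\sup_g\sum_i\sigma_iw_i\ell_g(X_i,Y_i).$$
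Condition on the data and put $v_i(g)=\ell_g(X_i,Y_i)$.

We use a standard splitting device. Repeat observation $i$ exactly $k_i=\lceil w_i^2\rceil$ times, so that $\sum_ik_i\le2n$. Let $Z_i$ be a sum of $k_i$ independent signs. The repeated sample splits into two groups of size at most $n$. Adding points cannot decrease an expected Rademacher supremum, so
$$\mathbb E\sup_g\sum_iZ_iv_i(g)\le2n\,\mathfrak R_n(\ell\circ\mathcal G).$$

Write $Z_i=\sigma_i|Z_i|$ in distribution. By Jensen's inequality, the left side is at least $\mathbb E\sup_g\sum_i\sigma_i(\mathbb E|Z_i|)v_i(g)$. Since $\mathbb EZ_i^4\le3k_i^2$, Hölder's inequality gives
$$\mathbb E|Z_i|\ge\sqrt{k_i/3}\ge w_i/\sqrt3 .$$
The function $a\mapsto\mathbb E\sup_g\sum_i\sigma_ia_iv_i(g)$ is convex and even in each coordinate. It is therefore nondecreasing in each $|a_i|$. This yields the penalty $4\sqrt3\,\mathfrak R_n\le7\,\mathfrak R_n$.

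**Part (b).** The cover $\mathcal G_0$ has one element. Assign to each member of $\mathcal G_k$ a parent in $\mathcal G_{k-1}$ within distance $2^{1-k}$ on the sample. Expand $\langle w,R_g-\ell_g\rangle_n$ along the chain of parents.

The root term has mean zero. At level $k$ there are at most $|\mathcal G_k|$ increments. By Hoeffding's lemma, each is centered and sub-Gaussian with variance proxy $L^24^{1-k}\|w\|_n^2/n$. Their expected maximum is at most
$$L2^{1-k}\|w\|_n\sqrt{2\log|\mathcal G_k|/n}.$$
Summing over $k$ proves the claim. ∎

#### 9.1.2 Proof of Theorem 1

Condition on $X_{1:n}$. Let $f_0$ minimize $\|f-f^\star\|_n$ over $\mathcal F_0$, and call the minimum $e$. Fix $j^\circ\in\mathcal J$ and $g^\circ\in\mathcal G_{j^\circ}$, depending only on $X_{1:n}$. Put
$$D=\rho_{j^\circ}+\|R_{g^\circ}-f^\star\|_n .$$

**Step 1: Concentration.** Let $\mathcal W$ be the set of nonzero weights $(f-f')_+$ with $f,f'\in\mathcal F_0$. Let $t$ be the maximum of zero and the variables
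$$\frac{\sup_{g\in\mathcal G_j}\langle w,R_g-\ell_g\rangle_n}{\|w\|_n}-\rho_j,\qquad
\frac{\langle w,\ell_{g^\circ}-R_{g^\circ}\rangle_n}{\|w\|_n}\qquad(w\in\mathcal W,\ j\in\mathcal J).$$
There are at most $N=2|\mathcal J||\mathcal F_0|^2$ such variables, and each has nonpositive mean. Changing $Y_i$ changes a variable by at most $Bw_i/(n\|w\|_n)$. The squares of these bounds sum to $B^2/n$.

McDiarmid's inequality gives $\Pr(t>u\mid X_{1:n})\le N\exp(-2nu^2/B^2)$. Integrating,
$$\mathbb E[t^2\mid X_{1:n}]\le B^2(1+\log N)/(2n). \tag{2}$$

**Step 2: The best candidate has a small score.** For $w\in\mathcal W$ and $g\in\mathcal G_j$, Lemma 1 gives
$$\langle w,f_0-\ell_g\rangle_n=\langle w,f_0-f^\star\rangle_n+\langle w,f^\star-R_g\rangle_n+\langle w,R_g-\ell_g\rangle_n\le(e+\rho_j+t)\|w\|_n .$$
Hence
$$S(f_0)\le e+t. \tag{3}$$

**Step 3: Overestimation forces a large score.** Fix $f\in\mathcal F_0$ and let $w=(f-f_0)_+$. Since $\langle w,f-f_0\rangle_n=\|w\|_n^2$,
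$$\langle w,f-\ell_{g^\circ}\rangle_n\ge\|w\|_n\big(\|w\|_n-e-\|R_{g^\circ}-f^\star\|_n-t\big).$$
The definition of $S$ now gives
$$S(f)\ge\|(f-f_0)_+\|_n-e-D-t. \tag{4}$$
This also holds when $w=0$, because $S\ge0$.

**Step 4: Optimism controls both signs.** By (3) and (4), $V(f_0)\le2e+D+2t$. Taking $f'=f_0$ in $V(\hat f)$ and using the same inequalities,
$$V(\hat f)\ge\|(\hat f-f_0)_+\|_n+\|(f_0-\hat f)_+\|_n-(2e+D+2t).$$
Since $V(\hat f)\le V(f_0)$, we obtain $\|\hat f-f_0\|_n\le4e+2D+4t$. Thus
$$\|\hat f-f^\star\|_n\le5e+2D+4t. \tag{5}$$

**Step 5: Pass to the population norm.** For every fixed $f\in\mathcal F$, we have $e\le\epsilon+\|f-f^\star\|_n$. Hence $\mathbb Ee^2\le2\epsilon^2+2\|f-f^\star\|_P^2$. Square (5), use (2), and optimize over $j^\circ$, $g^\circ$ and $f$. Lemma T1 converts the resulting empirical bound into the stated one. ∎

#### 9.1.3 Proof of Corollary 1

Part (a) follows from Theorem 1 and Lemma 2(a), because $R_{g^\star}=f^\star$.

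For (b), write $\Phi=\Phi_{n,\kappa}(\mathcal G)$, $\gamma_k=2^{-k-3}$ and $\bar j=\lceil\log_2n\rceil$. Let $j$ be the largest index in $\{1,\dots,\bar j\}$ with $\gamma_j^{1+\kappa}>\Phi$. Set $j=0$ if there is none.

For $1\le k\le j$, the definition of $\Phi$ forces $\gamma_k\sqrt{\mathrm{fat}_{\gamma_k}(\mathcal G)/n}\le\Phi$. Lemma T2 then gives
$$2^{-k}\sqrt{\log|\mathcal G_k|/n}\le C\Phi\log n .$$
Therefore $\rho_j\le CL\Phi\log^2n$.

Some $g\in\mathcal G_j$ is within $2^{-j}$ of $g^\star$ on the sample. By Assumption 2, it satisfies $\|R_g-f^\star\|_n\le L2^{-j(1+\kappa)}$. If $j<\bar j$, then $\gamma_{j+1}^{1+\kappa}\le\Phi$, so this is at most $256L\Phi$. Otherwise it is at most $L/n$. Apply Theorem 1 with $|\mathcal J|=\bar j+1$. ∎

**Remark 3.** Apply the same chaining to $n^{-1}\sum_i\sigma_ig(x_i)$ with $\kappa=0$. It gives
$$\mathfrak R_n(\mathcal G)\le C\big(\Phi_{n,0}(\mathcal G)\log^2n+1/n\big).$$
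Conversely, take $m=\min\{\mathrm{fat}_\gamma(\mathcal G),n\}\ge1$ shattered points and repeat each at least $\lfloor n/m\rfloor$ times. The bound on $\mathbb E|Z_i|$ above gives $\mathfrak R_n(\mathcal G)\ge c\gamma\sqrt{m/n}$. Hence $\mathfrak R_n(\mathcal G)\ge c\,\Phi_{n,0}(\mathcal G)$.

#### 9.1.4 Proof of Theorem 2

Constants in this proof may depend on $\alpha$ and $L$. Put
$$c_0=\frac{1-\alpha}{100},\qquad K=\frac{60}{1-\alpha}.$$
The hard instances use the laws $Q_{v,z}$ of Lemma K1.

**Step 1: Upper bound.** Since $\mathcal F$ contains the constants, $\Psi:=\Psi_n(\mathcal F)\ge1/n$. At $\gamma=2\sqrt\Psi$, the definition of $\Psi$ gives $\mathrm{fat}_\gamma(\mathcal F)\le n\Psi$.

Apply Lemma T2 at scale $8\gamma$, or use a one-element cover if $8\gamma>1$. This yields $r_n(\mathcal F)\le C\Psi\log^2n$. Corollary 1(b) now gives the upper bound.

**Step 2: The target term.** Fix $\gamma$ with $m=\min\{\mathrm{fat}_\gamma(\mathcal F),n\}\ge1$. Let $X$ be uniform on $m$ shattered points with levels $s_x$. Set
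$$\delta=\min\big\{\gamma,\sqrt{m/(8Kn)}\big\}.$$
By Lemma T3, each sign vector $\sigma$ gives a function $f_\sigma\in\mathcal F$ with $f_\sigma(x)=s_x+\sigma_x\delta$ on these points.

Fix $g_0\in\mathcal G$. At $x$, use Lemma K1 with $s=g_0(x)$, $h\equiv c_0$, $v=0$ and $z=f_\sigma(x)$. The conditional risk on $[0,1]$ is
$$f_\sigma(x)+\tfrac{c_0}2(b-g_0(x))^2 .$$
The risk is convex on the whole line, so both assumptions hold with $f^\star=f_\sigma$.

If two sign vectors differ in one coordinate, their sample laws have KL divergence at most $4K\delta^2n/m\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Assouad's coordinatewise argument gives $\mathcal M_n\ge\delta^2/2$. Taking the supremum over $\gamma$ yields $\mathcal M_n\ge c\Psi$.

**Step 3: A family with an oscillating risk.** Now fix $\gamma$ with $m=\min\{\mathrm{fat}_\gamma(\mathcal G),n\}\ge1$. Let $X$ be uniform on $m$ points shattered by $\mathcal G$, with levels $s_x$. Define
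$$a=\min\Big\{c_0\gamma^\kappa,\sqrt{\frac m{2Kn}}\Big\},\qquad l=\lceil\log_2(16n^2)\rceil,\qquad J=2l .$$
Consider one of these points and write $s=s_x$. Shattering implies $[s,s+\gamma]\subseteq[0,1]$. Define $h$ on $[0,1]$ by
$$h(y)=\begin{cases}\dfrac a\gamma\Big(1-\dfrac12\cos\dfrac{\pi J(y-s)}\gamma\Big),&s\le y\le s+\gamma,\\[6pt]
\min\{c_0,a/\gamma\},&\text{otherwise.}\end{cases}$$
Then $h\ge0$ and $\int_0^1h\le a+c_0\le2c_0$.

For $\theta\in[0,1]$, let $P_\theta=Q_{v,z}$ with
$$v=a\theta,\qquad z=\tfrac52+\tfrac12a\gamma\theta^2 .$$
By Lemma K1, the density of $P_\theta$ is a polynomial of degree at most two in $\theta$. Also $\chi^2(P_\theta\|P_0)\le2Ka^2$.

Integrating $R''=h$ twice shows that the risk under $P_\theta$ satisfies, for $0\le u\le1$,
$$R(s+\gamma u)=\frac52+a\gamma\left[\frac{(u-\theta)^2}2-\frac{\sin^2(\pi Ju/2)}{\pi^2J^2}\right]. \tag{6}$$
Suppose $\theta=i/J$ with $i\in\{0,\dots,J\}$. The derivative of (6) vanishes at $u=\theta$. By convexity, $q=s+\gamma\theta$ is a global minimizer. The ES is therefore
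$$\tfrac52\ \text{ for even } i,\qquad \tfrac52-\Delta\ \text{ for odd } i,\qquad\text{where }\ \Delta=\frac{a\gamma}{\pi^2J^2}. \tag{7}$$
For $b\in[0,1]$, we also have
$$|R'(b)|\le\frac{3a}{2\gamma}\min\{|b-q|,\gamma\}+c_0|b-q|\le\Big(\frac32a\gamma^{-\kappa}+c_0\Big)|b-q|^\kappa\le|b-q|^\kappa .$$
Integrating from $q$ verifies the inequality in Assumption 2.

**Step 4: Two priors with constant ES.** For $j\in\{0,1\}$, let $\nu_j$ put mass $\binom Ji2^{1-J}$ on $i/J$ for each $i\equiv j\pmod2$. The $J$-th finite difference of a polynomial of degree below $J$ vanishes. Thus $\nu_0$ and $\nu_1$ have the same moments through degree $J-1$.

Under prior $j$, draw $\theta_x\sim\nu_j$ independently at the $m$ points. Let $Y\mid X=x$ have the corresponding law $P_{\theta_x}$.

By Lemma T3, some member of $\mathcal G$ takes all the values $s_x+\gamma\theta_x$. By (7), the ES is the constant $5/2-j\Delta\in\mathcal F$. Every law drawn from either prior therefore satisfies both assumptions.

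**Step 5: The priors are hard to distinguish.** Condition on $X_{1:n}$. The outcomes at different support points are independent under each mixture.

The count $k$ at one point is $\mathrm{Binomial}(n,1/m)$, so $\mathbb E\binom ki\le(n/m)^i/i!$. By Lemma K2, the total variation distance $T$ between the two mixtures at that point satisfies
$$\mathbb ET^2\le\sum_{i\ge l}\frac{(2Ka^2n/m)^i}{i!}\le\frac2{l!}\le2^{2-l}\le\frac1{4n^2}.$$
Total variation is subadditive over products, and $m\le n$. The two mixtures of the full sample are thus within total variation distance $1/2$.

**Step 6: Combine the bounds.** For any function $\hat f$, the squared distances to the two constants sum to at least $\Delta^2/2$. Hence one of the two average risks is at least $\Delta^2/8$.

Since $J\le C\log n$ and $\gamma\le1/2$,
$$\Delta\ge\frac c{\log^2n}\min\Big\{\gamma^{1+\kappa},\ \gamma\sqrt{\mathrm{fat}_\gamma(\mathcal G)/n}\Big\}.$$
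Taking the supremum over $\gamma$ gives $\mathcal M_n\ge c\,\Phi_{n,\kappa}(\mathcal G)^2/\log^4n$. Averaging this with the bound of Step 2 completes the proof. ∎

#### 9.1.5 Proof of Corollary 2

Balancing the terms in Definition 1 gives $\Psi_n\asymp n^{-2/(2+p_F)}$.

If $p_G>2$, the two terms defining $\Phi_{n,\kappa}$ balance at $\gamma\asymp n^{-1/(2\kappa+p_G)}$. This gives the stated nuisance term. If $p_G\le2$, both $\Phi_{n,\kappa}^2$ and the stated nuisance term are $O(1/n)$, and the target term dominates. Comparing exponents gives the threshold.

For the last claim, a density bounded by one implies Assumption 2 with $\kappa=1$, so the upper bound applies. In Step 2 above, $h\equiv c_0$. In Step 3, take $\gamma\asymp n^{-1/(2+p_G)}$. Then $m\ge cn\gamma^2$, so $c\gamma\le a\le c_0\gamma$ and $c\le h\le3c_0/2$. By Lemma K1, both constructions satisfy the required density bounds. The second gives $\Delta^2\ge cn^{-4/(2+p_G)}/\log^4n$. ∎

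#### 9.1.6 Proof of Proposition 1

Use $\mathcal F_0$, $\mathcal W$, $f_0$ and $e\le\epsilon$ as in the proof of Theorem 1. Define
$$\hat E(w)=\inf_{g\in\mathcal G}\sup_{h\in\mathcal H}\langle w,\ell_{g,h}\rangle_n .$$
Let $\hat f$ minimize $\max_{w\in\mathcal W}|\langle w,f\rangle_n-\hat E(w)|/\|w\|_n$ over $\mathcal F_0$. If $\mathcal W$ is empty, take the only member of $\mathcal F_0$.

For $w\ge0$, the saddle condition gives $\inf_g\sup_h\langle w,R_{g,h}\rangle_n=\langle w,f^\star\rangle_n$. Apply Lemma 2(a) to both $\ell$ and $-\ell$, with $\rho=7\,\mathfrak R_n(\ell\circ(\mathcal G\times\mathcal H))$. McDiarmid's inequality then gives
$$|\hat E(w)-\langle w,f^\star\rangle_n|\le(\rho+t)\|w\|_n\qquad(w\in\mathcal W),$$
where $t$ satisfies (2) with $N=2|\mathcal F_0|^2$.

By the choice of $\hat f$, we have $|\langle w,\hat f-f_0\rangle_n|\le2(e+\rho+t)\|w\|_n$ for all $w\in\mathcal W$. Taking $w=(\hat f-f_0)_+$ and $w=(f_0-\hat f)_+$ gives $\|\hat f-f_0\|_n\le4(e+\rho+t)$. Lemma T1 and optimization over $\epsilon$ finish the proof. ∎

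### 9.2 Key Lemmas

**Lemma K1 (Laws with a prescribed risk).** Let $c_0$ and $K$ be as in Section 9.1.4. Fix $s\in[0,1]$ and a bounded function $h\ge0$ on $[0,1]$ with $\int_0^1h\le2c_0$. For each $v\in[0,c_0]$ and $z\in[2,3]$, there is a law $Q_{v,z}$ with density
$$\omega_0\mathbf 1_{[-1,0)}+\alpha h\mathbf 1_{[0,1]}+\alpha\omega_1\mathbf 1_{(1,2]}+\alpha\omega_2\mathbf 1_{[3,4]}$$
that has the following properties.

1. Its risk for the loss (1) satisfies $R(s)=z$, $R'(s)=-v$, and $R''=h$ almost everywhere on $[0,1]$.
2. The weights are affine in $(v,z)$, with $\omega_0\ge(1-\alpha)/2$ and $\omega_1,\omega_2\ge1/8$.
3. $\chi^2(Q_{v,z}\|Q_{v',z'})\le K\{(v-v')^2+(z-z')^2\}$.

*Proof.* Put $\xi=v-\int_s^1h$, so that $|\xi|\le2c_0$. Define
$$\omega_2=\frac12\Big[z-\frac32-\xi\Big(\frac32-s\Big)-\int_s^1(y-s)h(y)\,dy\Big],$$
$$\omega_1=1+\xi-\omega_2,\qquad \omega_0=1-\alpha\Big(1+v+\int_0^sh\Big).$$
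The total mass is one. The weight $\omega_2$ is within $5c_0/2$ of $[1/4,3/4]$, and $\omega_0\ge1-\alpha-3c_0$. These facts give property 2.

For $b\in[0,1]$,
$$R(b)=b+\int_b^1(y-b)h(y)\,dy+(1+\xi)\Big(\frac32-b\Big)+2\omega_2 .$$
Substitution and differentiation give property 1.

Finally, let $d_v=|v-v'|$ and $d_z=|z-z'|$. The weights $\omega_0,\omega_1,\omega_2$ change by at most $d_v$, $d_z+2d_v$ and $d_z+d_v$, respectively. The $\chi^2$ divergence is therefore at most
$$\frac{2d_v^2}{1-\alpha}+8(d_z+2d_v)^2+8(d_z+d_v)^2\le K(d_v^2+d_z^2).\qquad∎$$

**Lemma K2 (Moment matching).** Suppose that $dP_\theta/dP_0$ is a polynomial of degree at most two in $\theta\in[0,1]$, and that $\chi^2(P_\theta\|P_0)\le\tau$. If $\nu_0$ and $\nu_1$ have the same moments through degree $2l-1$, then
$$\mathrm{TV}\Big(\int P_\theta^{\otimes k}d\nu_0,\ \int P_\theta^{\otimes k}d\nu_1\Big)^2\le\sum_{i\ge l}\binom ki\tau^i .$$

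*Proof.* Let $\zeta_\theta=dP_\theta/dP_0-1$, which has mean zero under $P_0$. Relative to $P_0^{\otimes k}$, the difference of the mixtures has density
$$\sum_{A\subseteq[k]}\int\prod_{i\in A}\zeta_\theta(y_i)\,d(\nu_0-\nu_1)(\theta).$$
Terms with $|A|<l$ vanish by moment matching. Terms for distinct sets are orthogonal in $L_2(P_0^{\otimes k})$, and each has norm at most $2\tau^{|A|/2}$. Total variation is at most half the $L_2$ norm of the sum. ∎

### 9.3 Technical Lemmas

The first lemma is a standard norm comparison, proved here for completeness.

**Lemma T1.** For every $\epsilon>0$,
$$\mathbb E\sup_{f\in\mathcal F}\big\{\|f-f^\star\|_P^2-8\|f-f^\star\|_n^2\big\}\le16\epsilon^2+5B^2\log N_{\mathcal F}(\epsilon)/n .$$

*Proof.* By Jensen's inequality, we may replace the population norm by the empirical norm $\|\cdot\|_{n'}$ of an independent sample $X'_{1:n}$. Choose an $\epsilon$-cover of $\mathcal F-f^\star$ on the pooled sample, depending only on the unordered pairs $\{X_i,X_i'\}$. If $\bar h$ covers $h$, then
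$$\|h\|_{n'}^2-8\|h\|_n^2\le2\|\bar h\|_{n'}^2-4\|\bar h\|_n^2+16\epsilon^2 .$$
Put $u_i=\bar h(X_i)^2$ and $u_i'=\bar h(X_i')^2$. Swapping each pair at random turns $2u_i'-4u_i$ into
$$Z_i=3\sigma_i(u_i'-u_i)-(u_i+u_i').$$
Since $(u_i'-u_i)^2\le B^2(u_i+u_i')$, we have $\mathbb E_\sigma\exp(Z_i/(5B^2))\le1$. The expected maximum of $\sum_iZ_i$ over the cover is therefore at most $5B^2\log N_{\mathcal F}(\epsilon)$. ∎

**Lemma T2 ([1]; see [2, Theorem 12.8]).** Let $\mathcal H$ take values in an interval of length one, and let $\epsilon\in(0,1]$. On any $k$ points, $\mathcal H$ contains an $\epsilon$-cover in the maximum norm whose log-cardinality is at most
$$C\,\mathrm{fat}_{\epsilon/8}(\mathcal H)\log^2(2k/\epsilon).$$

**Lemma T3 (Folklore).** Suppose a convex class $\gamma$-shatters $m$ points with levels $s_x$. Then its restrictions to these points contain the cube $\prod_x[s_x-\gamma,s_x+\gamma]$.

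*Proof.* Choose one witnessing function for each sign pattern. Suppose a point $v$ of the cube lies outside the convex hull of their restrictions. Then some vector $u$ satisfies $u\cdot v>u\cdot h$ for every witness $h$. But the witness for the signs of $u$ satisfies
$$u\cdot h\ge u\cdot s+\gamma\|u\|_1\ge u\cdot v,$$
a contradiction. ∎
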